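# Estimating the Hurst parameter: a short proof of the central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $b_H$ be a fractional Brownian motion with parameter $0<H<1$, smoothed by a compactly supported $C^2$ density or by the triangular kernel. Berzin and León proved a central limit theorem, jointly at finitely many smoothing scales, for time integrals of any centered square integrable function of the normalized second derivative. We give a short proof of this theorem in the same generality. By density, only sums of exponentials need to be considered. For these, two applications of the Gaussian shift formula give the differential equation of the Gaussian characteristic function, up to a vanishing error. We also recover the consistency, asymptotic unbiasedness and asymptotic normality of two regression estimators of $H$.

**Key words:** *central limit theorem, fractional Brownian motion, Gaussian shift, Hurst parameter, Stein's method.*

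## 1 Introduction

The purpose of this note is to simplify the proof of the limit theorem on which Berzin and León [2] base their estimators of the Hurst parameter. These estimators are related to the variation methods of [6] and [9]. They are built from the second derivative of a fractional Brownian motion smoothed at scale $\varepsilon$. If $Z_\varepsilon$ denotes this derivative, normalized to have variance one, their errors are governed by the functionals

$$S_g(\varepsilon)=\frac1{\sqrt\varepsilon}\int_0^1 g(Z_\varepsilon(u))\,du,$$

where $g$ is centered and square integrable for the standard Gaussian measure. The main result, Theorem 3.2 of [2], says that $(S_g(\varepsilon c_1),\dots,S_g(\varepsilon c_m))$ is asymptotically Gaussian for every $0<H<1$.

This is a theorem of Breuer–Major type [3], and several methods are available for such results. The proof in [2] computes all moments by the diagram formula, counts the regular diagrams and bounds the others. One may instead compare the functional with a sum of independent variables, through $m$-dependent approximation [7] or quasi-association [4]. One may also use the fourth moment theorem and its multivariate form, as in [11, Chapter 7]; see [14] for vector-valued fields.

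For integrable covariances, the shortest arguments we know, and the closest to ours, use Malliavin integration by parts. This produces a random variable in place of the variance, and one must then prove that this variable concentrates. Nualart and Ortiz-Latorre [13, Section 6] do so in each chaos by the ergodic theorem. Nourdin, Peccati and Reinert [12, Section 6] and Nualart and Zhou [15, Theorem 4.2] use Poincaré inequalities and fourfold integrals or sums of covariances.

Our proof has no concentration step, and it uses no diagrams, no blocking, no Malliavin calculus and no other central limit theorem. The idea is to approximate $g$ by sums of exponentials instead of Hermite polynomials. The functional $F$ under study is then a centered integral of variables $\xi_p=\exp(Y_p-\frac12\mathbb E[Y_p^2])$, with $Y$ Gaussian. Weighting the probability by $\xi_p$ shifts $Y$, so that

$$\mathbb E[\xi_p\,e^{itF}]=\mathbb E[e^{it(F+\Delta_p)}].$$

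The increment $\Delta_p$ has size $\sqrt\varepsilon$, and it is *again linear in the variables $\xi_q$*. Hence the first order term on the right is evaluated by the same identity. This shows that $\chi(t)=\mathbb E[e^{itF}]$ satisfies $\chi'(t)=-t\,\mathbb E[F^2]\chi(t)+O(\sqrt\varepsilon)$.

The ingredients are classical. The shift formula is that of Cameron and Martin [5], and its action on integrals of exponentials is basic in Gaussian multiplicative chaos [16]. The density of exponentials is standard [10]. The use of a differential equation for $\chi$ is Tikhomirov's form of Stein's method [17], and it also appears in [13]. Weighting by one summand is the idea of size bias couplings [8], whose usual error bound also contains a concentration term. Our contribution is the combination that removes this term, which we have not found in the literature. The theorems and corollaries below are those of [2]. For the almost sure convergence and the passage to the estimators, we condense the arguments of [1] and [2].

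Section 2 fixes the setting, Section 3 states the results, and Section 4 proves them. The proof of the central limit theorem is entirely contained in Sections 4.1 and 4.3.

## 2 Hypothesis and notation

We keep the notation of [2]. Fix $0<H<1$, and let $\{b_H(t),t\in\mathbb R\}$ be the continuous centered Gaussian process with

$$\mathbb E[b_H(t)b_H(s)]=\tfrac12v_{2H}^2\big(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\big),\qquad v_{2H}^2=[\Gamma(2H+1)\sin(\pi H)]^{-1}.$$

The kernel $\varphi$ is either a $C^2$ probability density supported in $[-1,1]$, or the triangular density $1_{[-1,0]}*1_{[-1,0]}$. In both cases its second distributional derivative $\nu$ is a finite signed measure on $[-2,2]$ of total mass zero. In the triangular case $\nu=\delta_{-2}-2\delta_{-1}+\delta_0$, which corresponds to second order increments. Set $b_H^\varepsilon(u)=\int b_H(u-\varepsilon y)\varphi(y)\,dy$ and

$$Z_\varepsilon(u)=\frac{\varepsilon^{2-H}\,\ddot b_H^\varepsilon(u)}{\sigma_{2H}}=\frac1{\sigma_{2H}\,\varepsilon^H}\int b_H(u-\varepsilon y)\,\nu(dy).\tag{1}$$

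The constant $\sigma_{2H}^2=\frac1{2\pi}\int|x|^{3-2H}|\hat\varphi(x)|^2dx>0$ makes the variance equal to one. The paths of $Z_\varepsilon$ are continuous. Since $\nu$ has mass zero, for $b,c>0$ we have

$$\rho_H(x,b,c):=\mathbb E[Z_{\varepsilon b}(u+\varepsilon x)Z_{\varepsilon c}(u)]=\frac{-v_{2H}^2}{2\sigma_{2H}^2(bc)^H}\iint|x-by+cz|^{2H}\,\nu(dy)\,\nu(dz),\tag{2}$$

which depends neither on $u$ nor on $\varepsilon$.

Let $N^*$ be a standard Gaussian variable and $\phi$ its density. The Hermite polynomials are defined by

$$e_\lambda(x):=e^{\lambda x-\lambda^2/2}=\sum_{n\ge0}H_n(x)\frac{\lambda^n}{n!},\qquad\lambda\in\mathbb R,$$

and this series converges in $L^2(\phi(x)dx)$. We write $L_0^2$ for the space of real centered functions in $L^2(\phi(x)dx)$. Its elements are the sums $g=\sum_{n\ge1}\hat g_nH_n$ with $\|g\|^2=\sum_{n\ge1}\hat g_n^2\,n!<\infty$. If $(U,V)$ is a Gaussian pair with standard marginals and correlation $r$, Mehler's formula (see [3]) states that

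$$\mathbb E[g(U)g(V)]=G(r):=\sum_{n\ge1}\hat g_n^2\,n!\,r^n.\tag{3}$$

In particular $|G(r)|\le\|g\|^2|r|$.

For $g\in L_0^2$, Fubini's theorem shows that $S_g(\varepsilon)$ is a well defined centered element of $L^2(\Omega)$. For $\mathbf c\in(0,\infty)^m$ and $\mathbf d\in\mathbb R^m$, put

$$\rho_g(b,c)=\frac1{\sqrt{bc}}\sum_{n\ge1}\hat g_n^2\,n!\int_{\mathbb R}\rho_H^n(x,b,c)\,dx,\qquad\sigma_{g,m}^2(\mathbf c,\mathbf d)=\sum_{j,k=1}^md_jd_k\,\rho_g(c_j,c_k).$$

The norm of $L^2(\Omega)$ is $\|\cdot\|_2$, and $\Rightarrow$ denotes convergence in law. Constants $\mathbf C$ never depend on $\varepsilon$. Unless otherwise stated, limits are taken as $\varepsilon\to0$.

## 3 Results

All statements hold for every $0<H<1$ and every kernel $\varphi$ as in Section 2.

### 3.1 Almost sure convergence

**Theorem 3.1** *Almost surely, for every continuous function $f$ of at most polynomial growth,*

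$$\int_0^1f(Z_\varepsilon(u))\,du\longrightarrow\mathbb E[f(N^*)].$$

### 3.2 Convergence in law

The main theorem is the following. Its proof does not use Theorem 3.1.

**Theorem 3.2** *For every $g\in L_0^2$, the finite-dimensional distributions of $(S_g(\varepsilon c))_{c>0}$ converge to those of a centered Gaussian process with covariance $\rho_g$.*

The next lemma shows in particular that $\rho_g$ is finite and is a covariance function.

**Lemma 3.1** *For $b,c>0$, the function $\rho_H(\cdot,b,c)$ is integrable. Moreover, for $g\in L_0^2$,*

$$\|S_g(\varepsilon)\|_2\le\mathbf C\|g\|\qquad\text{and}\qquad\mathbb E[S_g(\varepsilon b)S_g(\varepsilon c)]\longrightarrow\rho_g(b,c),$$

*where $\mathbf C$ does not depend on $g$.*

### 3.3 Estimation of the Hurst parameter

Fix $\beta>0$ and positive numbers $c_1,\dots,c_l$, not all equal. Let $y_j=\log c_j-\frac1l\sum_k\log c_k$ and $z_j=y_j/\sum_ky_k^2$, and write $\sqrt{\mathbf c}\,\mathbf z=(\sqrt{c_j}\,z_j)_{j\le l}$. Least squares regression on the logarithm of the scale gives the estimators

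$$\hat H_\beta=2+\frac1\beta\sum_{j=1}^lz_j\log\int_0^1|\ddot b_H^{\varepsilon c_j}(u)|^\beta du,\qquad\hat H_{\log}=2+\sum_{j=1}^lz_j\int_0^1\log|\ddot b_H^{\varepsilon c_j}(u)|\,du.$$

The corresponding elements of $L_0^2$ are

$$g_\beta(x)=\frac{|x|^\beta}{\mathbb E[|N^*|^\beta]}-1,\qquad g_{\log}(x)=\log|x|-\mathbb E[\log|N^*|].$$

**Corollary 3.1** *The estimator $\hat H_\beta$ is strongly consistent and asymptotically unbiased, and*

$$\varepsilon^{-1/2}(\hat H_\beta-H)\Rightarrow\mathcal N\big(0,\sigma^2_{g_\beta,l}(\mathbf c,\sqrt{\mathbf c}\,\mathbf z/\beta)\big).$$

**Corollary 3.2** *The estimator $\hat H_{\log}$ is weakly consistent and unbiased, and*

$$\varepsilon^{-1/2}(\hat H_{\log}-H)\Rightarrow\mathcal N\big(0,\sigma^2_{g_{\log},l}(\mathbf c,\sqrt{\mathbf c}\,\mathbf z)\big).$$

## 4 Proofs

### 4.1 Asymptotic variance

*Proof of Lemma 3.1.* If $|x|\ge4(b+c)$, then $|x-by+cz|\ge|x|/2$ for $y,z\in[-2,2]$. The integrand in (2) is then smooth, and since $\nu=\ddot\varphi$, the double integral equals

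$$\iint\partial_y^2\partial_z^2\big(|x-by+cz|^{2H}\big)\,\varphi(y)\varphi(z)\,dy\,dz=O(|x|^{2H-4}).$$

As $|\rho_H|\le1$, this proves integrability. By (3) and a change of variables,

$$\mathbb E[S_g(\varepsilon b)S_g(\varepsilon c)]=\frac1{\sqrt{bc}}\int_{\mathbb R}(1-\varepsilon|x|)_+\,G(\rho_H(x,b,c))\,dx.$$

The integrand is at most $\|g\|^2|\rho_H(x,b,c)|$ in absolute value. Taking $b=c=1$ gives the bound, and dominated convergence gives the limit. $\square$

### 4.2 Almost sure convergence

*Proof of Theorem 3.1.* Regard $Z_\varepsilon(\cdot)$ as a random variable on $[0,1]$. Convergence of all its moments to those of $N^*$ implies convergence in law and uniform integrability of each power. So it suffices to treat $f(x)=x^k$, $k\in\mathbb N$.

By Lemma 3.1, $\int_0^1Z_\varepsilon^k\,du$ has variance $O(\varepsilon)$. These variances are summable along $\varepsilon_n=n^{-2}$, so almost surely all the moments converge along this sequence.

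Fix $\alpha\in(2H/3,H)$. Almost surely $b_H$ is $\alpha$-Hölder on $[-2,3]$. For $\varepsilon_{n+1}\le\varepsilon\le\varepsilon_n$, formula (1) then gives

$$\sup_{0\le u\le1}\big|(\varepsilon/\varepsilon_n)^HZ_\varepsilon(u)-Z_{\varepsilon_n}(u)\big|\le\mathbf C(\omega)\,\varepsilon_n^{-H}(\varepsilon_n-\varepsilon_{n+1})^\alpha=O(n^{2H-3\alpha})\longrightarrow0.$$

Since $\varepsilon/\varepsilon_n\to1$ and each $\int_0^1|Z_{\varepsilon_n}|^jdu$ is bounded in $n$, the binomial formula shows that $\int_0^1(Z_\varepsilon^k-Z_{\varepsilon_n}^k)\,du\to0$. $\square$

### 4.3 Convergence in law

*Proof of Theorem 3.2.* Fix $\mathbf c$ and $\mathbf d$, and let $F_g=\sum_{j=1}^md_jS_g(\varepsilon c_j)$. By Lemma 3.1, $\|F_g\|_2^2\to\sigma_{g,m}^2(\mathbf c,\mathbf d)$. Since $\mathbf d$ is arbitrary, Lévy's continuity theorem reduces the claim to

$$\mathbb E[e^{iF_g}]-e^{-\|F_g\|_2^2/2}\longrightarrow0.\tag{4}$$

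The map $g\mapsto F_g$ is linear with $\|F_g\|_2\le\mathbf C\|g\|$, and the functions $e^{ix}$ and $e^{-x^2/2}$ are Lipschitz. Thus the left side of (4) is a Lipschitz function of $g$, uniformly in $\varepsilon$, and it is enough to prove (4) on a dense subset of $L_0^2$.

The functions $e_\lambda-1$, $\lambda\in\mathbb R$, span such a subset. Indeed $\langle g,e_\lambda-1\rangle=\sum_{n\ge1}\hat g_n\lambda^n$, which vanishes for all $\lambda$ only if $g=0$. The theorem therefore follows from the next lemma, in which the scales may be repeated.

**Lemma 4.1** *Fix $w_j,\lambda_j\in\mathbb R$ and $c_j>0$ for $1\le j\le r$, and let*

$$F=\frac1{\sqrt\varepsilon}\sum_{j=1}^rw_j\int_0^1\big(e_{\lambda_j}(Z_{\varepsilon c_j}(u))-1\big)\,du.$$

*Then $\big|\mathbb E[e^{iF}]-e^{-\mathbb E[F^2]/2}\big|\le\mathbf C\sqrt\varepsilon$.*

*Proof of Lemma 4.1.* Let $\mu$ be the finite signed measure $du\otimes\sum_jw_j\delta_j$ on $[0,1]\times\{1,\dots,r\}$. For points $p=(u,j)$ and $q=(v,k)$ of this set, put

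$$Y_p=\lambda_jZ_{\varepsilon c_j}(u),\qquad\xi_p=e^{Y_p-\lambda_j^2/2},\qquad h(p,q)=\operatorname{cov}(\xi_p,\xi_q)=e^{\mathbb E[Y_pY_q]}-1.$$

Then

$$F=\frac1{\sqrt\varepsilon}\int(\xi_p-1)\,\mu(dp),\qquad s^2:=\mathbb E[F^2]=\frac1\varepsilon\iint h(p,q)\,\mu(dq)\,\mu(dp).$$

Since $|h(p,q)|\le\mathbf C\,|\rho_H(\frac{u-v}\varepsilon,c_j,c_k)|$ and $\rho_H$ is integrable,

$$\sup_p\int|h(p,q)|\,|\mu|(dq)\le\mathbf C\varepsilon.\tag{5}$$

*The shift.* For every finite real linear combination $V$ of the $Y_q$,

$$\mathbb E[\xi_pe^V]=e^{\mathbb E[V^2]/2+\mathbb E[Y_pV]}=\mathbb E\big[e^{V+\mathbb E[Y_pV]}\big].$$

So the law of $(Y_q)_q$ under $\xi_p\,d\mathbb P$ is the law of $(Y_q+\mathbb E[Y_pY_q])_q$ under $\mathbb P$. We may apply this to $F$, which is a pathwise limit of Riemann sums. The shift multiplies $\xi_q$ by $1+h(p,q)$, and hence it adds to $F$ the variable

$$\Delta_p=\frac1{\sqrt\varepsilon}\int h(p,q)\,\xi_q\,\mu(dq).$$

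Consequently

$$\mathbb E[(\xi_p-1)e^{itF}]=\mathbb E[(e^{it\Delta_p}-1)e^{itF}].\tag{6}$$

As $\|\xi_q\|_2=e^{\lambda_k^2/2}$, Minkowski's inequality and (5) give $\|\Delta_p\|_2\le\mathbf C\sqrt\varepsilon$.

*Two applications of (6).* Let $\chi(t)=\mathbb E[e^{itF}]$. All the error terms below are uniform in $p$, $q$ and $t\in[0,1]$. First, (6) and $|e^{ix}-1|\le|x|$ give

$$\mathbb E[\xi_qe^{itF}]=\chi(t)+O(\sqrt\varepsilon).\tag{7}$$

Second, (6) and $|e^{ix}-1-ix|\le x^2/2$ give

$$\begin{aligned}\mathbb E[(\xi_p-1)e^{itF}]&=it\,\mathbb E[\Delta_pe^{itF}]+O(\varepsilon)\\&=\frac{it}{\sqrt\varepsilon}\int h(p,q)\,\mathbb E[\xi_qe^{itF}]\,\mu(dq)+O(\varepsilon)\\&=\frac{it\,\chi(t)}{\sqrt\varepsilon}\int h(p,q)\,\mu(dq)+O(\varepsilon),\end{aligned}$$

where the last line uses (7) and (5). Multiplying by $i/\sqrt\varepsilon$ and integrating against $\mu(dp)$, we obtain

$$\chi'(t)=i\,\mathbb E[Fe^{itF}]=-s^2t\,\chi(t)+O(\sqrt\varepsilon).$$

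Thus the derivative of $e^{s^2(t^2-1)/2}\chi(t)$ is $O(\sqrt\varepsilon)$ on $[0,1]$. Integrating it gives $\chi(1)-e^{-s^2/2}=O(\sqrt\varepsilon)$. This proves Lemma 4.1, and with it Theorem 3.2. $\square$

### 4.4 Estimation of $H$

Both proofs use the identities $\sum_jz_j=0$ and $\sum_jz_j\log c_j=1$.

*Proof of Corollary 3.1.* Let

$$A(\varepsilon)=\int_0^1\frac{|Z_\varepsilon(u)|^\beta}{\mathbb E[|N^*|^\beta]}\,du=1+\sqrt\varepsilon\,S_{g_\beta}(\varepsilon).$$

By (1) and the two identities,

$$\hat H_\beta-H=\frac1\beta\sum_{j=1}^lz_j\log A(\varepsilon c_j).\tag{8}$$

Theorem 3.1 gives $\log A(\varepsilon)\to0$ almost surely, which proves strong consistency. By concavity of the logarithm,

$$\int_0^1\log\frac{|Z_\varepsilon(u)|^\beta}{\mathbb E[|N^*|^\beta]}\,du\le\log A(\varepsilon)\le A(\varepsilon)-1.$$

Both outer terms are bounded in $L^2(\Omega)$ uniformly in $\varepsilon$, because each $Z_\varepsilon(u)$ is standard Gaussian. Hence $\log A(\varepsilon)$ is uniformly integrable and its mean tends to zero. By (8), $\mathbb E[\hat H_\beta]\to H$.

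Finally, $S_{g_\beta}(\varepsilon)$ is bounded in $L^2(\Omega)$, so $\log A(\varepsilon)=\sqrt\varepsilon\,S_{g_\beta}(\varepsilon)+O_{\mathbb P}(\varepsilon)$. Then (8) becomes

$$\varepsilon^{-1/2}(\hat H_\beta-H)=\frac1\beta\sum_{j=1}^lz_j\sqrt{c_j}\,S_{g_\beta}(\varepsilon c_j)+o_{\mathbb P}(1),$$

and Theorem 3.2 applies. $\square$

*Proof of Corollary 3.2.* Here (1) gives the exact relation

$$\varepsilon^{-1/2}(\hat H_{\log}-H)=\sum_{j=1}^lz_j\sqrt{c_j}\,S_{g_{\log}}(\varepsilon c_j).$$

The right side is centered, and it has the stated Gaussian limit by Theorem 3.2. All three assertions follow. $\square$

**Final remark:** Lemma 4.1 uses only that $Y$ is a continuous centered Gaussian process with bounded variances which satisfies (5). It needs neither stationarity nor self-similarity. It does need the covariance itself to be integrable, which holds here for every $H$ because of the second derivative. We make no claim about the Breuer–Major theorem in the case where only a higher power of the covariance is integrable.
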